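\documentclass{amsart}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amssymb,amsthm,hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\Ob}{\operatorname{Ob}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Hensel Lifting of Symmetric Matrix Multiplication Schemes is Universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Matrix multiplication schemes are often found over $\F$ and then lifted to $\Z$, and experiments suggest that symmetric schemes lift particularly well. We show that symmetry gives no guarantee. For every system of integer polynomial equations that holds modulo $2$ at $(1,\dots,1)$, we construct a $C_3\times\Z_2$-invariant scheme that lifts to a Noetherian local ring with residue field $\F$ exactly when the system has a solution in units of that ring. For a fixed system, the schemes multiply $2^k\times2^k$ matrices with $7^k+O(1)$ linearly independent products; they are not of minimal rank. It follows that lifting symmetric schemes modulo $8$ is NP-complete. Lifting them to $\Z$ is at least as hard as Hilbert's tenth problem over $\Q$, which recent preprints prove undecidable. We also obtain symmetric schemes that lift to $\Z$ but have no cyclically invariant lift modulo $8$.
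\end{abstract}

\maketitle

\section{Introduction}

Strassen's algorithm~\cite{St} started a long search for schemes that multiply small matrices with few multiplications. Much of this search is now done by computers over the field $\F$, using SAT solvers~\cite{HKS}, reinforcement learning~\cite{Faw} or flip graphs~\cite{KM}. To use such a scheme in other characteristics, one has to lift it. The usual tool is Hensel lifting, which refines a solution of the Brent equations~\cite{Br} modulo growing powers of $2$. It can fail: the $4\times4$ scheme of rank $47$ from~\cite{Faw} does not lift to $\Q$, see~\cite{KM}.

Moosbauer and Poole~\cite{MP} restricted the flip graph to schemes invariant under $C_3$ or $C_3\times\Z_2$ and reached the ranks $93$ and $153$ for the sizes $5$ and $6$. They use a variant of Hensel lifting that keeps the cyclic symmetry, and every scheme they found lifted to $\Z$ after a few steps. This raises two questions that do not seem to have been studied. Which obstructions to lifting can a symmetric scheme have? And is anything lost by looking only for symmetric lifts?

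For arbitrary tensors, questions of this kind are known to be hard. H{\aa}stad~\cite{Ha} showed that tensor rank is NP-hard. Shitov~\cite{Sh} and Schaefer and \v{S}tefankovi\v{c}~\cite{SS} showed that it is as hard as solving polynomial equations, and Sheshadri~\cite[Theorem~17.21]{She} proved NP-completeness of a related problem on repairing product identities that hold modulo $2$. In these results the tensor or the product table is part of the input. For the matrix multiplication tensor, the results we know on the local structure of the Brent equations concern particular schemes~\cite{dG,KM,LBZ}.

In this paper we answer both questions. We turn a polynomial system with an action of $G=C_3\times\Z_2$ into a $G$-invariant scheme over $\F$. Over Noetherian local rings with residue field $\F$, and for every subgroup $H$ of $G$, the scheme has an $H$-invariant lift exactly when the system has an $H$-invariant solution in units (Theorem~\ref{thm:main}). The scheme has Strassen's exponent, and none of its products is a linear combination of the others. As consequences, lifting is NP-complete modulo $8$, and Hilbert's tenth problem over $\Q$ reduces to lifting to $\Z$. Moreover, cyclic lifting can fail modulo $8$ for a scheme that lifts to $\Z$, although it loses nothing modulo $4$. These are worst-case results for large schemes of non-minimal rank, so they do not contradict the experience reported in~\cite{MP}.

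We encode equations by von Staudt's constructions, as in the universality theorems of Mn\"ev~\cite{Mn} and Vakil~\cite{Va}. The main difficulty is that the other terms of a scheme can move during lifting and might cancel a planted obstruction. We prevent this by planting it in a recursive version of Strassen's algorithm whose deformations we can control.

\section{Matrix Multiplication Schemes and their Lifts}\label{sec:lifts}

A \emph{term} is a rank-one tensor $s=u_s\otimes v_s\otimes w_s\in A\otimes B\otimes C$ with a choice of factors. We also write $s=(u_s,v_s,w_s)$. Unless a ring is named, everything is over $\F$. A \emph{scheme} of size $n$ is a family of terms with sum
\[
\M_n=\sum_{i,j,k=1}^nE_{i,j}\otimes E_{j,k}\otimes E_{k,i},
\]
and its \emph{rank} is the number of terms. An \emph{identity} is a family of terms with sum $0$. We write $\boxtimes$ for the factorwise Kronecker product.

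A \emph{sandwich} $(u,v,w)\mapsto(UuV^{-1},VvW^{-1},WwU^{-1})$ maps schemes to schemes. Let $J$ be the permutation matrix that reverses the order of the coordinates. As in~\cite{MP}, the group $C_3$ shifts the factors cyclically and $\Z_2$ conjugates them by $J$. The group $G=C_3\times\Z_2$ is generated by
\[
\tau\colon(u,v,w)\mapsto(JwJ,JuJ,JvJ).
\]

\begin{definition}
Let $R$ be a commutative ring with a homomorphism onto $\F$. A \emph{lift} of a scheme or an identity to $R$ replaces every factor by a vector over $R$ that reduces to it, so that the sum is $\M_n$ or $0$, respectively. A lift is \emph{$H$-invariant} if $H\le G$ permutes its rank-one tensors.
\end{definition}

For a family $S$, let $A_S,B_S,C_S$ be the spans of its first, second and third factors. We put
\begin{gather*}
\Box S=A_S\otimes B_S\otimes C_S,\qquad E_{BC}(S)=\langle v_s\otimes w_s\mid s\in S\rangle,\\
\T(S)=\sum_{s\in S}(A\otimes v_s\otimes w_s+u_s\otimes B\otimes w_s+u_s\otimes v_s\otimes C),
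\end{gather*}
and define $E_{AB}$ and $E_{AC}$ likewise. A \emph{slice} of a tensor $t$ is its contraction $\xi(t)\in B\otimes C$ with a linear form $\xi$ on $A$. Throughout, a definition or statement made for one of the three positions is meant for all three.

\begin{definition}
A family is \emph{irredundant} if the products $v_s\otimes w_s$ are linearly independent. Two families $S,S'$ with the same sum $t$ are \emph{transversal} if $E_{BC}(S)\cap E_{BC}(S')$ consists of the slices of $t$. An identity is \emph{tight} if every relation $\sum_s\lambda_sv_s\otimes w_s=0$ has the form $\lambda_s=\xi(u_s)$ for a linear form $\xi$.
\end{definition}

Every scheme of minimal rank is irredundant, and an irredundant scheme has no reduction in the flip graph.

All local rings below have residue field $\F$. Every finite local ring $(R,\m)$ other than $\F$ contains an element $\eps\in\m\setminus\{0\}$ with $\eps\m=0$. Then $\eps\nu$ is defined for every tensor $\nu$ over $\F$. Suppose that the factors of a scheme or an identity $S$ are lifted to such a ring, and that their sum differs from $\M_n$ or $0$ by $\eps\nu$. Then we call $\nu$ an \emph{error} of $S$. Let $\Ob(S)$ be the span of all errors, over all choices of $R$ and $\eps$. By changing the factors by multiples of $\eps$, we can add any element of $\T(S)$ to an error.

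\begin{lemma}\label{lem:tight}
Let $\Omega$ be a tight identity. In every lift to a finite local ring, the first factors span a free direct summand of rank $\dim A_\Omega$. Moreover, $\Ob(\Omega)\subseteq\T(\Omega)+\Box\Omega$.
\end{lemma}
\begin{proof}
Consider lifted factors with error $\nu$. By induction on $|R|$, the first claim holds modulo $\eps$. So the first factors are $u'_s+\eps\alpha_s$, where $u'_s$ lies in a free summand lifting $A_\Omega$ and $\alpha_s$ lies in a complement of $A_\Omega$. Write the other factors in the same way. Then
\[
\nu=h+\sum_s(\alpha_s\otimes v_s\otimes w_s+u_s\otimes\beta_s\otimes w_s+u_s\otimes v_s\otimes\gamma_s)
\]
with $h\in\Box\Omega$. If $\nu=0$, then $\sum\alpha_s\otimes v_s\otimes w_s=0$. Tightness gives $\alpha_s=L(u_s)$ for a linear map $L$, so the first factors are $(1+\eps L)u'_s$.
\end{proof}

We will replace a part $T$ of a scheme by another family $Z$. The next lemma says when the remaining terms cannot help to lift $Z$. Put
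\[
\mathcal N(T)=A\otimes B_T\otimes C_T+A_T\otimes B\otimes C_T+A_T\otimes B_T\otimes C.
\]

\begin{lemma}\label{lem:exchange}
Let $S_0$ be a scheme and let $T\subseteq S_0$ satisfy $\Ob(S_0)\cap\mathcal N(T)\subseteq\T(T)$. Let $Z\cup T$ be a tight identity with factors in $A_T,B_T,C_T$. Then for every lift of $(S_0\setminus T)\cup Z$ to a finite local ring, the lifted terms of $Z$ extend to a lift of the identity $Z\cup T$.
\end{lemma}
\begin{proof}
By induction we can lift the factors of $T$ so that $\sum\tilde T-\sum\tilde Z=\eps\nu$. Then $\nu$ is an error of both $S_0$ and $Z\cup T$. By Lemma~\ref{lem:tight} it lies in $\mathcal N(T)$, hence in $\T(T)$. So we can remove it by changing $\tilde T$, and $\tilde Z\cup-\tilde T$ is the required lift.
\end{proof}

\section{Towers of Strassen's Algorithm}\label{sec:towers}

We now construct a scheme to which Lemma~\ref{lem:exchange} applies. Let $M=\F^{2\times2}$ and $\rho=\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$, so that $\rho^2=\rho+I$ and $J\rho=\rho^2J$. The nine matrices of rank one are
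\[
p_i=\rho+\rho^iJ,\qquad q_i=\rho^2+\rho^iJ=p_i+I,\qquad r_i=I+\rho^iJ\qquad(i\in\Z/3).
\]
Both $I,p_0,p_1,p_2$ and $I,q_0,q_1,q_2$ are bases of $M$. We use three schemes, each made of a \emph{centre}, a \emph{first triple} and a \emph{second triple}:
\[
\begin{array}{llll}
\Sigma_0\colon&(I,I,I),&(p_i,p_{i-1},p_{i-2}),&(q_i,q_{i+1},q_{i+2}),\\
\Sigma_1\colon&(\rho,\rho,\rho),&(q_i,q_i,q_i),&(r_i,r_{i-1},r_{i-2}),\\
\Sigma_2\colon&(\rho^2,\rho^2,\rho^2),&(p_i,p_i,p_i),&(r_i,r_{i+1},r_{i+2}).
\end{array}
\]
The scheme $\Sigma_0$ is Strassen's algorithm modulo $2$, and it has a $G$-invariant lift to $\Z$, see~\cite[Section~2]{MP}. The sandwich $(u,v,w)\mapsto(u\rho,\rho^2v\rho^2,\rho w)$ maps $\Sigma_0$ to $\Sigma_1$, and conjugation by $J$ maps $\Sigma_1$ to $\Sigma_2$. So all three lift to $\Z$. Each triple is a $C_3$-orbit whose first factors have three different images and three different kernels.

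Part (d) of the next lemma is an infinitesimal version, in characteristic $2$, of de Groote's uniqueness theorem~\cite{dG}.

\begin{lemma}\label{lem:strassen}
Let $\mathcal E=E_{BC}(\Sigma_1)+E_{BC}(\Sigma_2)$.
\begin{enumerate}
\item[(a)] $\Sigma_0$ is irredundant, and $E_{BC}(\Sigma_0)\cap(I\otimes M+M\otimes I)=\langle I\otimes I\rangle$.
\item[(b)] $\Sigma_1$ and $\Sigma_2$ are transversal.
\item[(c)] $\mathcal E$ contains no nonzero element of the form $I\otimes b$ or $b\otimes I$.
\item[(d)] Suppose that $\sum_s(\alpha_s\otimes v_s\otimes w_s+u_s\otimes\beta_s\otimes w_s+u_s\otimes v_s\otimes\gamma_s)=0$, where $s$ runs through one of the three schemes. Then there are $P,Q,L\in M$ such that
\[
\alpha_s\equiv Pu_s-u_sQ,\qquad\beta_s\equiv Qv_s-v_sL,\qquad\gamma_s\equiv Lw_s-w_sP
\]
modulo $u_s$, $v_s$ and $w_s$, respectively.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Modulo $I$ in both factors, the products from the two triples become the six independent tensors $p_i\otimes p_j$ with $i\ne j$.

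(b) The space $\mathcal E$ is spanned by the $r_i\otimes r_j$ with $i\ne j$ and by the squares $u\otimes u$ of the eight matrices of trace $1$. The squares span a space of dimension $7$, the dimension of the space of functions of degree at most $2$ on $\F^3$. The map $\phi\mapsto\phi+\phi^{\top}$ kills them and sends the three $r_i\otimes r_{i-1}$ to independent elements. Hence $\dim\mathcal E\ge10$, and the intersection has dimension at most $14-10=4$. This is the dimension of the space of slices.

(c) Let $\lambda$ be a linear form that is nonzero on exactly one of $r_0,r_1,r_2$. Then $(\lambda+\tr)\otimes\lambda$ vanishes on $\mathcal E$. Since $I=r_0+r_1+r_2$, its value at $I\otimes b$ is $\lambda(b)$. These forms $\lambda$ span the dual of $M$, so $I\otimes b\in\mathcal E$ implies $b=0$. The other case is symmetric.

(d) It suffices to treat $\Sigma_0$. Use the bases $a_i=p_i$, $b_i=p_{i-1}$, $c_i=p_{i-2}$ and $a_\infty=b_\infty=c_\infty=I$. The scheme consists of the four monomials $(a_i,b_i,c_i)$ and the three terms
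\[
(a_i+a_\infty,\ b_j+b_\infty,\ c_k+c_\infty),\qquad(i,j,k)\in\{(0,2,1),(2,1,0),(1,0,2)\}.
\]
The monomial terms affect only coefficients with a repeated index, and those coefficients determine their variations up to scaling.

For the term with indices $(i,j,k)$, the coefficients at $(i,j,k)$, $(\infty,j,k)$, $(i,\infty,k)$ and $(i,j,\infty)$ give
\[
\alpha_i=\alpha_\infty,\qquad\beta_j=\beta_\infty,\qquad\gamma_k=\gamma_\infty,\qquad\alpha_i+\beta_j+\gamma_k=0.
\]
So these six coordinates only rescale the term. The coefficient at $(\infty,k,j)$ equates the coordinate $\gamma_j$ of the term $(j,k,i)$ with the coordinate $\beta_k$ of the term $(k,i,j)$. Together with their cyclic shifts, these equations match the remaining $18$ coordinates in pairs. Thus the solutions have dimension at most $9$ modulo scaling.

The triples $(P,Q,L)$ provide $9$ dimensions. Indeed, if such a triple only rescales the terms, then each of its matrices preserves three lines and is scalar.
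\end{proof}

A \emph{composite} of $\Sigma$ is a scheme $\bigcup_{s\in\Sigma}s\boxtimes S_s$, where the \emph{inner schemes} $S_s$ have a common size $d$. It is irredundant if $\Sigma$ and all $S_s$ are.

\begin{lemma}\label{lem:layer}
Let $S$ be a composite of $\Sigma\in\{\Sigma_0,\Sigma_1,\Sigma_2\}$ with irredundant inner schemes. Suppose that every inner scheme of the first triple is transversal to every inner scheme of the second triple. Then
\[
\Ob(S)\subseteq\T(S)+\sum_{s\in\Sigma}s\boxtimes\Ob(S_s).
\]
\end{lemma}
\begin{proof}
Fix an integer lift $\tilde\Sigma$. We show at the same time, by induction on $|R|$, that every lift of $S$ is a composite of $\tilde\Sigma$ with lifts of the $S_s$, up to a sandwich that is trivial modulo $\m$.

Consider lifted factors with error $\nu$. After such a sandwich, they differ by multiples of $\eps$ from a composite whose inner families have some errors $\nu_s$. Thus $\nu\in\T(S)+\sum s\boxtimes\nu_s$, which is the stated bound.

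Now let $\nu=0$. Write $\mathcal W=A'\otimes B'\otimes C'$ for the inner tensor space, and let $\eps\alpha_j,\eps\beta_j,\eps\gamma_j$ be the differences at the term $s\boxtimes j$. Put
\[
\boldsymbol\alpha_s=u_s\otimes\nu_s+\sum_{j\in S_s}\alpha_j\otimes v_j\otimes w_j\in M\otimes\mathcal W.
\]
Define $\boldsymbol\beta_s$ and $\boldsymbol\gamma_s$ likewise, without the error. They satisfy the equation of Lemma~\ref{lem:strassen}(d) with coefficients in $\mathcal W$, which gives $P,Q,L\in M\otimes\mathcal W$.

For $0\ne a\in\F^2$, let $a^\perp$ be the nonzero row vector with $a^\perp a=0$, and let $P_a=a^\perp Pa\in\mathcal W$. If $u_s$ has image $\langle a\rangle$, then multiplying $\boldsymbol\alpha_s$ by $a^\perp$ on the left shows $P_a\in A'\otimes E_{BC}(S_s)$. If $w_s$ has kernel $\langle a\rangle$, then multiplying $\boldsymbol\gamma_s$ by $a$ on the right shows $P_a\in E_{AB}(S_s)\otimes C'$. Each case occurs once in each triple. By transversality, the $BC$-slices and the $AB$-slices of $P_a$ are therefore slices of $\M_d$. This means that
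\[
P_a=\sum_{i,j,k}P'E_{i,j}\otimes E_{j,k}\otimes E_{k,i}
\]
for some matrix $P'$.

The three $P_a$ determine $P$ modulo $I\otimes\mathcal W$. So $P$ is, modulo this space, the effect of a sandwich that is trivial modulo $\eps$. The same holds for $Q$ and $L$. After undoing this sandwich we have $\boldsymbol\alpha_s\in u_s\otimes\mathcal W$, and irredundancy gives $\alpha_j\in u_s\otimes A'$. The same holds for $\beta_j$ and $\gamma_j$, so the lift is a composite. Since the terms of $\Sigma$ are independent, all inner errors vanish.
\end{proof}

\begin{definition}
The scheme of size $1$ with one term has both \emph{type $1$} and \emph{type $2$}. A composite of $\Sigma_1$ has type $1$ if its inner schemes have type $1$ at the first triple, have type $2$ at the second triple, and are irredundant at the centre. The $J$-conjugates of the schemes of type $1$ have type $2$.
\end{definition}

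\begin{lemma}\label{lem:types}
Two schemes of the same size and of types $1$ and $2$ are transversal.
\end{lemma}
\begin{proof}
We use induction on the size. By Lemma~\ref{lem:strassen}(b), an element of both spaces $E_{BC}$ can be written as $\sum_s(v_s\otimes w_s)\boxtimes\xi(u_s)$. Here $s$ may run through either $\Sigma_1$ or $\Sigma_2$, with the same linear map $\xi\colon M\to B'\otimes C'$. In both cases $\xi(u_s)\in E_{BC}(S_s)$.

The factor $r_i$ carries an inner scheme of type $2$ in $\Sigma_1$ and one of type $1$ in $\Sigma_2$. So $\xi(r_i)$ is a slice. Hence $\xi(p_0)+\xi(q_0)=\sum_i\xi(r_i)$ is a slice. As $p_0$ and $q_0$ carry different types, $\xi(p_0)$ is a slice too. The matrices $r_0,r_1,r_2,p_0$ span $M$, which proves the claim.
\end{proof}

\begin{theorem}\label{thm:tower}
For every $k\ge6$ there is an irredundant $G$-invariant scheme $S_0$ of size $2^k$ and rank $7^k$ that has a $G$-invariant lift to $\Z$. It contains $3^{k-6}$ orbits of size six such that every union $T$ of these orbits has linearly independent first factors and satisfies
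\[
\Ob(S_0)\cap\mathcal N(T)\subseteq\T(T),\qquad E_{BC}(S_0)\cap(B_T\otimes C_T)=E_{BC}(T).
\]
\end{theorem}
\begin{proof}
Let $\mathsf X_0$ have size $1$, and let $\mathsf Y_j$ be the $J$-conjugate of $\mathsf X_j$. Let $\mathsf X_{j+1}$ be the composite of $\Sigma_1$ with $\mathsf X_j,\mathsf X_j,\mathsf Y_j$ at the centre and the two triples. Let $\mathsf Z_4=\mathsf W=\Sigma_0^{\boxtimes4}$, and let $\mathsf Z_{j+1}$ be the composite of $\Sigma_0$ with $\mathsf Z_j,\mathsf X_j,\mathsf Y_j$.

We view $\mathsf Z_k$ as a composite of an outer scheme of size $2^{k-4}$. The outer term $(I,I,I)$ carries $\mathsf W$, and all others carry $\mathsf X_4$ or $\mathsf Y_4$. Call the outer terms
\[
(p_i,p_{i-1},p_{i-2})\boxtimes q_{j_1}^{\otimes3}\boxtimes\dots\boxtimes q_{j_{k-6}}^{\otimes3}\boxtimes\rho^{\otimes3}
\]
and their $J$-conjugates \emph{special}. We obtain $S_0$ by replacing their inner schemes by $\mathsf W$. This changes only centres, so all types are preserved. The required orbits consist of the terms $s\boxtimes(I,I,I)$ with $s$ special. For a $G$-invariant integer lift, lift the inner scheme of one non-central term of $\Sigma_0$, translate it by $G$, and treat the centre recursively.

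Call an outer term \emph{distinguished} if it carries $\mathsf W$. The first factors of these terms are independent. To see this, compare the coefficients of $\rho$ and $\rho^2$ in the last Kronecker factor, using $I=\rho+\rho^2$.

An element of $E_{BC}(S_0)\cap(B_T\otimes C_T)$ has a multiple of $I\otimes I$ as its component at each outer term. By Lemma~\ref{lem:strassen}(c), this multiple vanishes unless the term is distinguished. Independence of the distinguished factors now gives the second formula.

For the first formula, let $\mathcal W=A'\otimes B'\otimes C'$ be the inner tensor space, and put $\iota=(I,I,I)\in\mathcal W$ and $\mathcal U=\T(\mathsf X_4)+\T(\mathsf Y_4)$. We claim that
\begin{equation}\label{eq:filter}
(\mathcal U+A'\otimes E_{BC}(\mathsf W))\cap\T(\iota)\subseteq A'\otimes I\otimes I,\qquad\mathcal U\cap\T(\iota)=0.
\end{equation}
Let $L_1,L_2,L_3\subseteq M^{\otimes3}$ be the three cyclic shifts of $M\otimes\mathcal E$. Then $\mathcal U\subseteq\sum_iL_i^{\boxtimes4}$. Let $K$ be any cyclic shift of $M\otimes I\otimes I$. By Lemma~\ref{lem:strassen}(c) we have $K\cap L_i=0$. Passing to the quotient by $L_i$ in the $i$th Kronecker factor shows
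\begin{equation}\label{eq:three}
K^{\boxtimes j}\cap\sum_iL_i^{\boxtimes j}=0\qquad(j\ge3).
\end{equation}

Suppose that $(\alpha,I,I)+(I,\beta,I)+(I,I,\gamma)$ lies in $\mathcal U+A'\otimes E_{BC}(\mathsf W)$ and that $\beta\notin\langle I\rangle$. Then there is a form $\eta$ on $M$ with $\eta(I)=0$ whose contraction $\beta'$ with one of the four Kronecker factors of $\beta$ is nonzero. By Lemma~\ref{lem:strassen}(a), there is a form $\psi$ on $M\otimes M$ that vanishes on $E_{BC}(\Sigma_0)+I\otimes M$ and satisfies $\psi(b\otimes I)=\eta(b)$. Apply $\phi\otimes\psi$ to that Kronecker factor, where $\phi(I)=1$. We get $(I,\beta',I)\in\sum_iL_i^{\boxtimes3}$, contradicting~\eqref{eq:three}. So $\beta\in\langle I\rangle$, and likewise $\gamma\in\langle I\rangle$. This proves the first part of~\eqref{eq:filter}, and the second follows from it and~\eqref{eq:three}.

Now let $\nu\in\Ob(S_0)\cap\mathcal N(T)$. Repeated use of Lemmas~\ref{lem:layer} and~\ref{lem:types} gives
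\[
\nu\in\T(S_0)+\sum_{s\text{ distinguished}}s\boxtimes\mathcal W.
\]
Extend the distinguished factors to bases of the outer spaces, and expand $\nu$ in outer monomials. Since $\nu\in\mathcal N(T)$, all coefficients lie in $\T(\iota)$, and every monomial that occurs takes at least two of its factors from terms underlying $T$.

If a monomial does not share two factors with any one distinguished term, its coefficient lies in $\mathcal U$ and so vanishes. If it is $(a,v_s,w_s)$ with $s$ distinguished and $a\ne u_s$, its coefficient lies in $\mathcal U+A'\otimes E_{BC}(\mathsf W)$ and so in $A'\otimes I\otimes I$. The other two positions are symmetric. The only remaining monomials are the terms $s$ themselves. Hence $\nu\in\T(T)$.
\end{proof}

\section{Encoding Equations}\label{sec:encoding}

Let $F$ be a finite set of integer polynomials with even values at $(1,\dots,1)$. Let $G$ permute the variables and preserve $F$. By a \emph{solution} we mean a common zero in units of a local ring. In this section we turn $F$ into a tight identity $\Omega$ on which $G$ acts freely.

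We first introduce auxiliary variables, so that all equations have one of the forms
\[
xy=z,\qquad x+y=0,\qquad x+y=z+t,
\]
where each letter is a variable or the constant $1$. These equations define $-1$, products and the operation $x+y-z$, and all results are again units. They yield every odd integer through $c\mapsto2c\pm1$. For $f\in F$, write $f+1=c_0+\sum c_\mu(\mu-1)$ with odd integers $c_0,c_\mu$ and monomials $\mu$, allowing a monomial to occur twice. Compute this expression and equate it to $1$. The new system has polynomial size, and its solutions correspond bijectively to those of $F$.

Next we define a configuration $\cC$ of \emph{points} in a space with a basis consisting of $\e_1,\e_2,\e_3$ and further vectors called \emph{labels}. We give each point by a formula. The point itself is the reduction of the formula modulo $2$, with all variables set to $1$. The $\e_j$ and the labels are points. So are
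\[
[x]_{ij}=\e_i-x\e_j+\ell\quad(i<j),\qquad[x,y]=\e_1-x\e_2-y\e_3+\ell,\qquad\eta=\e_1-(x+y)\e_2+\ell.
\]
Here $x$ and $y$ run through the variables and $1$, there is one $\eta$ for each equation $x+y=z+t$, and each of these points has its own label $\ell$.

Each original variable $x$ also gets an \emph{out-port} and an \emph{in-port}. A port has three labels $\ell_j$ of its own and six points. Three of them are $\f_j=\e_j+\ell_j$. The other three are the columns $g^j$ (for the out-port) or the rows $g_j$ (for the in-port) of
\[
g(x)=\begin{pmatrix}0&1&-1\\-1&0&x\\1&-1&0\end{pmatrix},
\]
read in the basis $\f_1,\f_2,\f_3$. All points are distinct. The \emph{plane part} of a point is its projection to $\langle\e_1,\e_2,\e_3\rangle$.

The \emph{conditions} of $\cC$ are the following triples and pairs of points:
\[
\begin{array}{ll}
\text{for all }x,y\colon&(\e_i,\e_j,[x]_{ij}),\ ([x]_{12},[1]_{23},[x]_{13}),\ ([1]_{12},[x]_{23},[x]_{13}),\\
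&([x]_{12},\e_3,[x,y]),\ ([y]_{13},\e_2,[x,y]),\\
\text{for }xy=z\colon&([x]_{12},[y]_{23},[z]_{13}),\\
\text{for }x+y=0\colon&(\e_1,[1]_{23},[x,y]),\\
\text{for }x+y=z+t\colon&([x,y],[1]_{23},\eta),\ ([z,t],[1]_{23},\eta),\\
\text{for the out-port of }x\colon&(\f_j,\e_j),\ (g^1,[1]_{23}),\ (g^2,[1]_{13}),\ (g^3,[x]_{12}),\\
\text{for the in-port of }x\colon&(\f_j,\e_j),\ (g_1,[1]_{23}),\ (g_2,[x]_{13}),\ (g_3,[1]_{12}).
\end{array}
\]
The points of a condition together with their labels form a minimal dependent set, which we call its \emph{circuit}.

\begin{lemma}\label{lem:staudt}
Let $R$ be a local ring.
\begin{enumerate}
\item[(a)] If the formulas are evaluated at a solution, every circuit satisfies a linear relation with unit coefficients.
\item[(b)] Suppose that the plane parts of the points other than labels are lifted to $R^3$ so that every condition satisfies a linear relation with unit coefficients. Then, after rescaling the lifted basis, there is a unique solution such that every lift, except possibly those of the points $\eta$, is a unit multiple of the plane part of its formula.
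\end{enumerate}
\end{lemma}
\begin{proof}
For plane parts we have
\[
[x]_{12}+x[y]_{23}=[xy]_{13},\qquad[x,y]=[x]_{12}-y\e_3=[y]_{13}-x\e_2,
\]
as well as $[x,y]-y[1]_{23}=\e_1-(x+y)\e_2$. Together with the entries of $g(x)$, this proves (a).

For (b), the first kind of condition puts $[x]_{ij}$ on the line through $\e_i$ and $\e_j$. Rescale $\e_2$ and $\e_3$ so that $[1]_{12}$ and $[1]_{23}$ have their intended form, and read off $x$ from $[x]_{12}$. The displayed relations then determine $[x]_{13}$, $[x]_{23}$ and $[x,y]$, and they force the equations $xy=z$. Adding a multiple of $[1]_{23}$ changes neither the first coordinate of a vector nor the sum of its other two coordinates. This forces the additive equations. The conditions on pairs determine the ports.
\end{proof}

Take six copies $\cC_i$, $i\in\Z/6$, in independent spaces. We place $\cC_0,\cC_3$ in the first position, $\cC_1,\cC_4$ in the second and $\cC_2,\cC_5$ in the third. The element $\tau$ maps $\cC_i$ identically to $\cC_{i+1}$. Every further object is built for one representative of a $G$-orbit and then translated, with new coordinates for each translate.

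For each original variable $x$, join the out-port of $x$ in $\cC_0$ to the in-port of $\tau x$ in $\cC_1$ by the six-term identity
\begin{equation}\label{eq:link}
\sum_jg^j\otimes\f'_j\otimes c-\sum_j\f_j\otimes g'_j\otimes c=0.
\end{equation}
The primes refer to the in-port, and $c$ is a new coordinate. We call this identity a \emph{link}. It expresses the Gale duality of the two ports, and it holds over $R$ when both ports are evaluated at the same unit. Let $A_0,B_0,C_0$ be the spans of all coordinates introduced so far. In each position, the spans of the different links are independent.

\begin{lemma}\label{lem:link}
Every link is tight. If $u$ is a point and $u\otimes\beta\ne0$ lies in the space $E_{AB}$ of all link terms, then $u\otimes\beta=u_t\otimes v_t$ for the unique link term $t$ containing $u$.
\end{lemma}
\begin{proof}
The space $E_{AB}$ of~\eqref{eq:link} consists of the $3\times3$ matrices with zero diagonal and off-diagonal entries $\lambda_i+\mu_j$. Such a matrix vanishes only if all six parameters are equal. For each of the other two pairs of positions, the relations form a space of dimension $6-3=3$. So the link is tight.

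By independence, a rank-one element of $E_{AB}$ belongs to a single link, and then $u$ is one of its port points. The claim is clear if the second factors of this link span a line. Otherwise we use the matrices above. For $u=\f_1$, the last two rows vanish. This makes all $\mu_j$ equal and gives $\beta=\f'_2+\f'_3$. For $u=\f_2+\f_3$, the zero diagonal gives $\beta=\f'_1$. All other cases are symmetric.
\end{proof}

Whenever a point $u$ of $\cC_0$ lies in a circuit, we introduce an \emph{edge} $e=(u,b_e,c_e)$ with two new \emph{edge coordinates}. Edges and link terms are called \emph{virtual terms}. They will not belong to $\Omega$. We group them into \emph{nodes} $N$, each with a family $D_N$.

A \emph{circuit node} has the negatives of the edges of one circuit. A \emph{point node} has the edges at one point, except that the two port points of a link term share a single node, which also contains that term. Thus every edge joins a point node to a circuit node, and every link term joins a point node to a link. Let $t_N=\sum D_N$, and let $A_N,B_N,C_N$ be the spans of the factors of $D_N$. Then $\sum_Nt_N=0$.

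Each $D_N$ is irredundant and has an irredundant transversal partner $D'_N$ with the same spans. Up to a cyclic shift, a point node consists of a term $(u,v,w)$, some edges $(u,b_e,c_e)$ and possibly some edges $(a_f,v,c_f)$. We take
\[
D'_N=\Big\{\Big(u,v,w+\sum c_e+\sum c_f\Big)\Big\}\cup\{(u,b_e-v,c_e)\}_e\cup\{(a_f-u,v,c_f)\}_f.
\]
The third factors of $D_N$ are independent, so all of $E_{AB}(D_N)$ consists of slices. An element of $E_{BC}(D'_N)$ lies in $E_{BC}(D_N)$ only if its coefficients at the first term and at all $e$ are equal, and then it is a slice. The pair $AC$ is symmetric.

For a circuit node with terms $(u_e,b_e,c_e)$, $0\le e\le l$, and $\sum u_e=0$, we take
\[
D'_N=\{(u_e,b_e+b_0,c_e),\ (-u_e,b_0,c_e+c_0)\mid1\le e\le l\}.
\]
Here only the pair $BC$ needs checking. A combination of the products is diagonal only if the two coefficients for each $e$ are equal, and then it is a slice.

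Now we spread each node over new coordinates. For $\zeta\in\{0,1\}^4$ let $\hat\zeta=(1,\zeta)$. Over $\Z$ we have $\sum_\zeta(-1)^{|\zeta|}\hat\zeta^{\otimes3}=0$. The nonzero $\zeta$ split into three affine bases of $\F^4$:
\begin{gather*}
\Delta_1=\{1000,0100,0010,0001,1111\},\qquad\Delta_2=\{1100,0110,0011,1110,0111\},\\
\Delta_3=\{1010,0101,1001,1101,1011\}.
\end{gather*}
Put $D_\zeta=D_N$ for $\zeta\in\Delta_1$ and $D_\zeta=D'_N$ otherwise, and let
\[
Z_N=\bigcup_{\zeta\ne0}(-1)^{|\zeta|+1}\hat\zeta^{\otimes3}\boxtimes D_\zeta.
\]
We identify $\hat0\otimes A_N$ with $A_N$. The other four copies of $A_N$ get new coordinates, called \emph{private} to $N$, and the same is done for $B_N$ and $C_N$. Then $\sum Z_N=t_N$.

Finally, we make room for Theorem~\ref{thm:tower}. In one node of each orbit, assign the terms with $\zeta\in\Delta_i$ to position $i$, and translate this assignment by $G$. The first factors of the terms assigned to the first position span the whole first space. This space is a free module over the local ring $\F[\langle\tau^3\rangle]$. By Nakayama's lemma, there is a $\tau^3$-invariant set $K$ of these terms whose first factors form a basis. Replace every $(u,v,w)\in K$ by
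\begin{equation}\label{eq:split}
(u,v+b,w),\qquad(-u,b,w+c),\qquad(u,b,c),
\end{equation}
where $b,c$ are new private coordinates. This amounts to two splits in the sense of~\cite{KM}. Do the translated replacement on $\tau K$ and $\tau^2K$.

From now on $Z_N$ denotes the family after these replacements, and $\Omega=\bigcup_NZ_N$. The last terms in~\eqref{eq:split} and their translates are called \emph{holes}. Their factors form a basis in each of the three positions. Let $\Omega_1$ consist of the other terms.

\begin{lemma}\label{lem:private}
Let ${}^\circ$ denote the projection to the private coordinates of $N$. If $\sum_{s\in Z_N}\lambda_sv_s^\circ\otimes w_s^\circ=0$, then $\lambda_s=\xi(u_s)$ for a linear form $\xi$. In particular, $Z_N\cup D_N$ is a tight identity.
\end{lemma}
\begin{proof}
Before the splits, the relation reads $\sum_{\zeta\ne0}\zeta\otimes\zeta\otimes X_\zeta=0$ with $X_\zeta\in E_{BC}(D_\zeta)$. Put $X_0=\sum_{\zeta\ne0}X_\zeta$. Then $\zeta\mapsto X_\zeta$ is orthogonal to all polynomials of degree at most $2$ on $\F^4$. By the duality of Reed--Muller codes it is affine. Since $\Delta_1$ and $\Delta_2$ are affine bases, all $X_\zeta$ lie in $E_{BC}(D_N)\cap E_{BC}(D'_N)$. Hence $X_\zeta=\xi_\zeta(t_N)$, and we can choose $\xi_\zeta$ to be affine in $\zeta$. As $D_\zeta$ is irredundant, the form $\xi(\hat\zeta\otimes u)=\xi_\zeta(u)$ has the required values.

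A single split replaces $(u,v,w)$ by $(u,v+b,w)$ and $(u,b,w)$. In a relation for the pair $AC$, add the two coefficients to obtain a relation for the old family, and then extend the resulting form to $b$. For the pairs $BC$ and $AB$, the coordinate $b$ shows that the two coefficients are equal, because $w^\circ$ and $u^\circ$ are nonzero. So splits preserve the claim. Tightness follows because $D_N$ is irredundant.
\end{proof}

\begin{lemma}\label{lem:omega}
The identity $\Omega$ is tight, and $\Omega_1$ is irredundant.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:private}, a relation among the $v_s\otimes w_s$ is given on each $Z_N$ by a form $\xi_N$, and $\sum_N\xi_N(t_N)=0$. The product $v_e\otimes w_e$ of an edge contains a coordinate that occurs in no other virtual term. So the forms at the two ends of an edge agree on its first factor. What remains is a relation for each link. Since links are tight, the six forms at a link agree on its vector $c$.

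The values at the points sum to zero on every circuit. In a suitable order, every point other than the $\e_j$ and the labels lies in a circuit whose other members come earlier. Hence the $\xi_N$ are restrictions of one linear form $\xi$. If the relation involves no hole, then $\xi$ vanishes on a basis, and the relation is trivial.
\end{proof}

\section{Recovering the Virtual Terms}

The next lemma shows that a lift of $\Omega$ has to respect the structure from which $\Omega$ was built.

\begin{lemma}\label{lem:glue}
For every lift of $\Omega$ to a finite local ring, the factors of the virtual terms can be lifted so that $\sum\tilde Z_N=\sum\tilde D_N$ for all nodes and all links sum to zero.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:tight}, we may assume that the ambient spaces are spanned by the factors of $\Omega$. By induction, choose virtual terms that work modulo $\eps$. Let $\nu_N$ and $\nu_\kappa$ be the errors of the nodes $N$ and the links $\kappa$. Every virtual term occurs twice with opposite signs, so
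\begin{equation}\label{eq:errors}
\sum_N\nu_N+\sum_\kappa\nu_\kappa=0.
\end{equation}
By changing a virtual term $t$, we can add any element of $\T(t)$ to the errors at both of its ends. We show that such changes remove all errors. By Lemma~\ref{lem:tight}, we start with $\nu_N\in\T(Z_N)+\T(D_N)+\Box Z_N$ and $\nu_\kappa\in\T(\kappa)+\Box\kappa$.

\smallskip
\emph{Step 1: $\nu_N\in\T(D_N)+\Box D_N$.} Modulo $\T(D_N)$, write
\[
\nu_N=h+\sum_{s\in Z_N}(\alpha_s\otimes v_s\otimes w_s+u_s\otimes\beta_s\otimes w_s+u_s\otimes v_s\otimes\gamma_s).
\]
Here $h\in\Box Z_N$, and the $\alpha_s$ lie in a complement of $A_{Z_N}$ and involve no private coordinate of $N$. The $\beta_s$ and $\gamma_s$ are chosen likewise.

No other error has a monomial with two private coordinates of $N$. By~\eqref{eq:errors}, $h$ has no such monomial either, and $\sum\alpha_s\otimes v_s^\circ\otimes w_s^\circ=0$. Lemma~\ref{lem:private} gives $\alpha_s=L(u_s)$ for a linear map $L$. So the $\alpha_s$ contribute $(L\otimes1\otimes1)t_N\in\T(D_N)$. The same holds for the $\beta_s$ and $\gamma_s$, and for every node.

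Now take the slice of~\eqref{eq:errors} at a private coordinate of $N$ in the first position. It shows that the corresponding slice of $h$, which lies in $B_N\otimes C_N$, is a combination of products $v_t\otimes w_t$ of virtual terms. The edge coordinates exclude all edges outside $N$. The link terms contribute an element of $(B_N\cap B_0)\otimes(C_N\cap C_0)$. This space is spanned by the product of the link term of $N$, or is zero if $N$ has none. So the slice lies in $E_{BC}(D_N)$. Therefore all monomials of $h$ with a private coordinate can be moved into $\T(D_N)$.

\smallskip
\emph{Step 2: we can achieve $\nu_N\in\Box D_N$.} Let $e=(u,b_e,c_e)$ join the point node $P$ to the circuit node $Q$. Let
\[
\alpha\otimes b_e\otimes c_e+u\otimes\beta\otimes c_e+u\otimes b_e\otimes\gamma
\]
be the sum of the parts of $\nu_P$ and $\nu_Q$ in $\T(e)$. The slice of~\eqref{eq:errors} at $c_e$ gives
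\[
\alpha\otimes b_e+u\otimes\beta+\sum_{t\text{ virtual}}\lambda_tu_t\otimes v_t\in A_P\otimes B_P+A_Q\otimes B_Q
\]
for some scalars $\lambda_t$. The coefficient of $b_e$ shows $\alpha\in A_P+A_Q$.

The vector $\beta$ has no private coordinates, since no other summand has any. If $f$ is an edge at neither $P$ nor $Q$, then $u_f\ne u$, so a coordinate $b_f$ cannot occur in $\beta$. Projecting to $A_0\otimes B_0$ and using Lemma~\ref{lem:link}, we see that the $B_0$-part of $\beta$ lies in $B_P$. Thus $\beta\in B_P+B_Q$, and in the same way $\gamma\in C_P+C_Q$.

So we can change $e$ to put its contribution at $P$ into $\Box D_P$ and its contribution at $Q$ into $\Box D_Q$. Do this for all edges. For each link term $t$, move the part of the error in $\T(t)$ from its node to its link.

\smallskip
\emph{Step 3: all errors can be removed.} With $e,P,Q$ as before, the slices of $\nu_P$ and $\nu_Q$ at $c_e$ now agree modulo $A_0\otimes B_0$. The space $B_Q$ is spanned by edge coordinates, and $A_P\cap A_Q=\langle u\rangle$ and $B_P\cap B_Q=\langle b_e\rangle$. So the slice of $\nu_Q$ is a multiple of $u\otimes b_e$. Hence $\nu_Q$ is a combination of the edges of $Q$, and rescaling them makes it zero.

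Once this is done for all circuit nodes, the slice of $\nu_P$ at $c_e$ lies in $A_0\otimes B_0$, and likewise for every other edge coordinate. Thus $\nu_P=0$ if $P$ has no link term, and $\nu_P\in\T(t)$ if it has the link term $t$. Move this error to the link as well. The spaces $\T(\kappa)+\Box\kappa$ are independent, because their monomials take at least two factors from the spans of $\kappa$. So~\eqref{eq:errors} gives $\nu_\kappa=0$ for all $\kappa$.
\end{proof}

\section{Results}

Let $\Z_{(2)}$ be the ring of rational numbers with odd denominator. A rational scheme can be reduced modulo $2$ when its coefficients lie in this ring.

\begin{theorem}\label{thm:main}
Let $F\subseteq\Z[x_1,\dots,x_m]$ be a finite set of polynomials with even values at $(1,\dots,1)$. Let $G=C_3\times\Z_2$ permute the variables, possibly trivially, and preserve $F$. Then there is a number $k_0$ such that for every $k\ge k_0$ there is an irredundant $G$-invariant scheme $S$ over $\F$ of size $2^k$ and rank at most $7^k+3^{k_0}$ with the following properties, for every subgroup $H\le G$.
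\begin{enumerate}
\item[(a)] Let $R$ be a Noetherian local ring with residue field $\F$. Then $S$ has an $H$-invariant lift to $R$ if and only if $F$ has an $H$-invariant zero in $(R^\times)^m$.
\item[(b)] $S$ has an $H$-invariant lift to $\Z$ if and only if it has one to $\Z_{(2)}$.
\end{enumerate}
For $k=k_0$, the scheme can be computed from $F$ in polynomial time.
\end{theorem}
\begin{proof}
Let $k_0$ be minimal with $3^{k_0-6}\ge|\Omega|$. In the scheme $S_0$ of Theorem~\ref{thm:tower}, choose $T$ with a $G$-equivariant bijection from the holes to $T$. Mapping the factors of the holes to those of $T$ embeds the three spaces of $\Omega$ equivariantly into $\F^{2^k\times2^k}$. Put
\[
S=(S_0\setminus T)\cup\Omega_1.
\]
This is a $G$-invariant scheme of the stated rank. It is irredundant by Lemma~\ref{lem:omega} and the last formula of Theorem~\ref{thm:tower}. For $k=k_0$, all objects have polynomial size and are obtained by explicit formulas and linear algebra. Write $H=\langle\tau^d\rangle$.

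\smallskip
\emph{From solutions to lifts.} Let $\sigma$ be an $H$-invariant solution. Define solutions $\sigma_i$ by $\sigma_i(\tau^ix)=\sigma(x)$ on the original variables, and evaluate $\cC_i$ at $\sigma_i$. Then all links hold over $R$. By Lemma~\ref{lem:staudt}(a), we can rescale the factors of the edges, without changing their products, so that the first factors in each circuit sum to zero. The formulas of Section~\ref{sec:encoding} now give a lift of $\Omega$. It is $H$-invariant because $\sigma_{i+d}=\sigma_i$.

The factors of the lifted holes are bases. Map them equivariantly to factors of the terms $-\tilde t$, where $\tilde t$ runs through the lifts of $T$ in the $G$-invariant integer lift of $S_0$. The image of $\tilde\Omega_1$ has sum $\sum\tilde t$, so we obtain an $H$-invariant lift of $S$.

For $R=\Z_{(2)}$, stop before the replacement~\eqref{eq:split}. Express all factors in the bases given by $K$, $\tau K$ and $\tau^2K$, and let $\delta$ be an odd common denominator. Replace~\eqref{eq:split} by
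\[
(u,v+b,w),\qquad(-u/\delta,b,\delta w+c),\qquad(u/\delta,b,c).
\]
These terms have the same sum and the same reductions. Now all factors have integer coordinates in the bases given by the holes, so the lift of $S$ is integral. This proves (b) once (a) is known.

\smallskip
\emph{From lifts to solutions.} Take an $H$-invariant lift of $S$. Since $G$ acts freely on $\Omega_1$, we can choose the lifted factors of $\Omega_1$ equivariantly under $H$.

Consider a node $N$ that has edges of $\cC_0$. The first factors of $Z_N\cap\Omega_1$ span $A_{Z_N}$. Write each edge coordinate and each private coordinate in this space as a sum of these factors. If $N$ is a point node, do the same for its point in $\cC_0$. The same sums of lifted factors define lifts of these vectors.

The lifts of the $\e_j$, of the labels and of these coordinates are independent modulo $\m$. Complete them to a basis by fixed matrices with entries $0$ and $1$. Let $\pi_0$ be the map to $R^3$ that reads off the coefficients of the three lifted $\e_j$. Translating all these choices defines maps $\pi_i$ for all $i$. Apply $\pi_i$ to the lifted points of $\cC_i$. Let $\sigma_i(x)\in R^\times$ be the ratio of the second to the first coordinate of the image of $[x]_{12}$, divided by the same ratio for $[1]_{12}$. By equivariance, $\sigma_{i+d}=\sigma_i$.

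Now work in the finite ring $R/\m^j$. Lemma~\ref{lem:exchange} gives a lift of $\Omega$, and Lemma~\ref{lem:glue} gives lifts of the virtual terms. By Lemma~\ref{lem:tight}, the first factors of $\tilde Z_N\cup\tilde D_N$ span a free summand of rank $\dim A_{Z_N}$.

For a point node, the vectors lifted above form a basis of this summand. So $\pi_0$ maps the first factors of its edges in $\cC_0$, and that of its link term, to unit multiples of the image of its point. For a label this image is zero. For a circuit node with $l+1$ edges, the summand has rank $l$ modulo the lifted private coordinates. So the first factors of its edges satisfy a relation there that lifts $\sum u_e=0$. This relation has unit coefficients. Lemma~\ref{lem:staudt}(b) therefore applies, and every $\sigma_i$ is a solution modulo $\m^j$.

In a lifted link, the six third factors are proportional by Lemma~\ref{lem:tight}. Apply $\pi_0\otimes\pi_1$ to the other two factors. We obtain a $3\times3$ matrix whose columns are unit multiples of those of $g(\sigma_0(x))$ and whose rows are unit multiples of those of $g(\sigma_1(\tau x))$. The quantity
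\[
\frac{g_{12}\,g_{23}\,g_{31}}{g_{21}\,g_{32}\,g_{13}},
\]
formed from the entries of a matrix, is unchanged by scaling rows or columns, and it equals $-x$ for $g(x)$. Hence $\sigma_1(\tau x)=\sigma_0(x)$, and likewise $\sigma_{i+1}(\tau x)=\sigma_i(x)$ for all $i$.

All these equations hold modulo every $\m^j$, so they hold in $R$ by Krull's intersection theorem. Finally, $\sigma_0(\tau^dx)=\sigma_d(\tau^dx)=\sigma_0(x)$, so $\sigma_0$ is $H$-invariant.
\end{proof}

In the following corollaries, a \emph{symmetric scheme} is an irredundant $G$-invariant scheme over $\F$ of size $2^k$ and rank at most $7^k+3^k$, for some $k$. The group acts trivially on the variables unless we say otherwise.

\begin{corollary}\label{cor:breaking}
There is a symmetric scheme that lifts to $\Z$ but has no $C_3$-invariant lift modulo $8$. In contrast, every symmetric scheme that lifts modulo $4$ has a $C_3$-invariant lift modulo $4$. There is also a symmetric scheme with a $C_3$-invariant lift to $\Z$ but no $\Z_2$-invariant lift modulo $4$.
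\end{corollary}
\begin{proof}
Let $\tau$ permute $x_1,x_2,x_3$ cyclically, put $y_i=x_i-1$, and take the equations
\begin{equation}\label{eq:break}
y_1+y_2+y_3=2,\qquad y_1y_2+y_2y_3+y_3y_1=0.
\end{equation}
They have the solution $y=(2,0,0)$. An invariant solution would satisfy $3y=2$ and $3y^2=0$, which is impossible modulo $8$.

For the second claim, lift the factors to $\Z/4$ equivariantly under $C_3$. This is possible because a fixed term has three equal factors. The Hensel step is then a $C_3$-invariant linear system over $\F$. If it has a solution, the sum of the three translates of that solution is an invariant one.

For the last claim, let $\tau$ swap $x_1$ and $x_2$, and take $x_1+x_2=0$.
\end{proof}

\begin{corollary}
Deciding whether a symmetric scheme lifts modulo $8$ is NP-complete. The same holds for $H$-invariant lifts, for every $H\le G$.
\end{corollary}
\begin{proof}
A lift is a certificate. For hardness we encode a Boolean circuit, writing $x=1+2z$ and reading $z$ modulo $2$. Modulo $8$, the equation $(x_i-1)(x_j-1)=2(x_l-1)$ says $z_l=z_iz_j$. The equation $2(x_i+x_j)=0$ says $z_j=1+z_i$, and $2(x_i+1)=0$ says $z_i=1$.
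\end{proof}

The modulus $8$ is the smallest possible unless $\mathrm{P}=\mathrm{NP}$, since lifting modulo $4$ is a linear system. For the next result, recall that Hilbert's tenth problem over $\Q$ asks whether a given integer polynomial has a rational zero. Recent preprints~\cite{OA,BB} prove that no algorithm decides this. Only the last sentence of the corollary depends on them.

\begin{corollary}
Hilbert's tenth problem over $\Q$ reduces to each of the following problems.
\begin{enumerate}
\item[(a)] Does a given symmetric scheme lift to $\Z$?
\item[(b)] Does a given symmetric scheme lift to $\Z_{(2)}$?
\item[(c)] Given a symmetric scheme and a lift to $\Z$, is there a $C_3$-invariant lift to $\Z$?
\end{enumerate}
By~\cite{OA,BB}, all three problems are therefore undecidable.
\end{corollary}
\begin{proof}
The number $-7$ is a $2$-adic square but not a rational square. So $q\in\Z_{(2)}$ is nonzero if and only if $qb=a^2+7$ is solvable in $\Z_{(2)}$. Write each rational unknown as a quotient $p/q$, add these equations, and clear denominators. Then substitute $(x-1)/2$ for each new unknown and multiply by a large power of $2$. The resulting system $F$ has a solution in units of $\Z_{(2)}$ exactly when the given polynomial has a rational zero. This proves (a) and (b).

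For (c), multiply every polynomial of $F$ by $y_1y_2+y_2y_3+y_3y_1$ and add the first equation of~\eqref{eq:break}, with $\tau$ acting on the $y_i$ as there. The solution with $y=(2,0,0)$ yields an explicit integer lift. An invariant solution has $y_i=2/3$ and must satisfy $F$.
\end{proof}

\begin{corollary}
There are symmetric schemes with each of the following properties.
\begin{enumerate}
\item[(a)] For a given $m$, the scheme has size polynomial in $m$ and lifts modulo $2^{2^m}$ but not modulo $2^{2^m+1}$.
\item[(b)] The scheme lifts to the $2$-adic integers but not to $\Z_{(2)}$.
\item[(c)] The scheme does not lift modulo $4$, but it lifts to $\Z_{(2)}[\sqrt2]$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), put $y_i=x_i-1$ and take $y_0=2$, $y_{i+1}=y_i^2$ and $y_m=0$. For (b) take $x^2+7=0$, and for (c) take $(x-1)^2=2$.
\end{proof}

\section{Conclusion}

We have shown that invariance under $C_3\times\Z_2$ rules out no obstruction to lifting that can be expressed by polynomial equations in units of a Noetherian local ring with residue field $\F$. This holds even for irredundant schemes with Strassen's exponent. It affects how a lifting computation should be read. Failure of cyclic lifting is conclusive for ordinary lifting modulo $4$, but not modulo $8$. Failure modulo $4$ does not exclude a lift to characteristic zero. Success for exponentially many steps does not guarantee the next step.

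Our schemes are large and not of minimal rank. It remains open whether schemes of minimal rank show the same behaviour, and why the schemes found by the symmetric flip graph search lift so reliably.

\end{document}
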